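# Near-Optimal kNN Similarity Caching with Vanishing Spare Capacity

Claude

*Autonomous unpublished manuscript*

**Abstract.** A similarity cache answers each query with $k$ distinct objects, trading their dissimilarity against the cost of fetching better ones. The known online guarantee, a fraction $1-1/e$ of the optimal caching gain, does not bound the total cost by any multiple of the optimum. We show that, for metric dissimilarities, the total cost can approach the optimum as $k$ grows, and we find the exact rate. With a fraction $\delta$ of spare capacity, the best cost ratio of a polynomial-time policy against the best static cache is $1+(\sqrt{2/\pi}+o(1))/\sqrt k$ for $1/k\ll\delta\ll1/\sqrt k$. It is $1+(0.202\ldots+o(1))/(\delta k)$ for $1/\sqrt k\ll\delta\ll1$. Our policy attains these ratios on arbitrary request sequences, and the matching lower bounds hold unless $\mathsf{NP}=\mathsf{RP}$. For the squared Euclidean distance, the best ratio is $1+\Theta(1/\sqrt k)$. When $\delta$ is below a small multiple of $1/k$, the ratio stays bounded away from one.

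## I. Introduction

Retrieval and recommendation services return a list of $k$ items close to a query. An edge server can fill part of this list from its own storage and obtain the rest from a remote catalog. Its operator wants to minimize the sum of the dissimilarity cost and the fetching cost.

Si Salem, Neglia, and Carra [1] formulated this problem and proposed the policy AÇAI. On every request sequence, AÇAI asymptotically earns a fraction $1-1/e$ of the *gain* of the best static cache, where the gain is the saving over an empty cache. In terms of cost, this guarantee allows more than a third of the objects to be fetched even when the optimal cache fetches none. It leaves open how well the cost itself can be minimized.

For $k=1$, the question contains the metric median problem, so a constant-factor loss is unavoidable. Practical systems, however, return many neighbors. We show that this changes the complexity of the problem, provided that the cache has a little spare room. Our contributions are as follows.

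- We propose ANCORA, a policy that stores at most $(1+\delta)h$ objects and competes with the best static cache of size $h$. With only $O(h/k)$ spare slots, its cost ratio is $1+O(1/\sqrt k)$ in every metric space, for every catalog size and fetching cost.
- We prove matching lower bounds (Table I). For metric costs, the bounds agree in their leading constant whenever $1/k\ll\delta\ll1$.
- We show that the ratio cannot tend to one with $o(h/k)$ spare slots. Without any spare capacity, we obtain a constant ratio, with coefficient one on the optimum's fetching cost.

**Table I. Optimal polynomial-time cost ratio, minus one** ($c>0$ is an absolute constant).

| Spare capacity | Metric cost | Squared metric or squared Euclidean cost |
|---|---|---|
| $0\le\delta\le c/k$ | $\Theta(1)$ | $\Theta(1)$ |
| $128/k\le\delta\le1$ | $\Theta(\min\{1/\sqrt k,\ 1/(\delta k)\})$ | $\Theta(1/\sqrt k)$ |

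Sec. II describes similarity caches, and Sec. III reviews related results. Sec. IV presents the policy and its guarantees. Complete proofs are in the Supplementary material.

## II. Similarity Caches

A server holds a catalog $\mathcal N=\{1,\dots,N\}$. A cache state is a vector $x\in\{0,1\}^N$. Serving object $i$ for request $r$ incurs a dissimilarity cost $c_d(r,i)$, plus a fetching cost $c_f>0$ if $x_i=0$. As in [1], the cache returns the cheapest answer:
$$C(r,x)=\min_{\mathcal A\subseteq\mathcal N,\ |\mathcal A|=k}\ \sum_{i\in\mathcal A}\big(c_d(r,i)+c_f(1-x_i)\big).\tag{1}$$
An online policy chooses its state $x_t$ before it sees request $r_t$.

**Caching policies.** The first similarity caches used variants of LRU [2], [3]. The adversarial and stochastic analyses in [4], [5] concern $k=1$. AÇAI handles general $k$ by learning a fractional state and rounding it, and [6] extends this method to other submodular gains. We keep this architecture. The difference lies in the rounding, which in [1] makes no use of the positions of the objects.

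## III. Other Relevant Background

**Fault-tolerant clustering.** For large $c_f$, the offline problem is the fault-tolerant median problem with uniform requirement $k$, which has a 4-approximation [7]. For $k=1$, the hardness factor is $1+2/e$ [8], and a matching algorithm was recently announced [9]. Online learning of median solutions is studied in [10].

The closest work is by Rybicki and Byrka [11]. They scale and round a fractional solution, and obtain ratios that tend to one with the requirement when a facility may be *opened repeatedly*. In a cache, this would mean returning the same object several times. For distinct facilities with arbitrary opening costs, they prove hardness $1.278$ for every requirement, and ask whether large requirements help. Our results answer this positively for equal opening costs and a uniform requirement.

**Multi-coverage.** Without a metric, the optimal fraction for covering elements $k$ times is $1-k^ke^{-k}/k!$ [12], [13]. Our hardness lemma adapts the reduction of Feige [14], as developed in [13], [15], to a larger budget. Our construction with private objects adapts the one in [11].

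**Dependent rounding.** Bansal's sub-isotropic rounding [16] preserves selected linear constraints while keeping all other linear forms concentrated. We use his method, including his variance potential. A sharp constant requires a Gaussian comparison with asymptotically no loss, which we prove. We find the directions of the walk by reweighting leverage scores, in the spirit of [17]. We also use the ball filtering of [18]. Our rounding without spare capacity uses pairwise exchanges [19], and its case $k=1$ is closely related to the lotteries of [20].

## IV. ANCORA Design

### A. Cost Assumptions

Objects and requests are points of a metric space with distance $d$. Different objects may share a point, and the possible requests need not be known in advance. We take $c_d=d^p$ with $p\in\{1,2\}$. This covers both costs used in the experiments of [1], the $\ell_1$ distance and the squared Euclidean distance. We assume exact distances and $k\le h\le N$.

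Let $\mathcal X=\{x\in\{0,1\}^N:\sum_i x_i=h\}$. We write $v_+=\max\{v,0\}$ and $y(S)=\sum_{i\in S}y_i$. With $Z$ a standard Gaussian variable, define
$$\Psi(v)=\mathbb E(Z-v)_+,\qquad \Gamma=\max_{0\le u\le\sqrt k}u\,\Psi(\delta u),\qquad \lambda=\min\{\sqrt k,1/\delta\}.$$
Taking $u=\lambda$ gives $\Gamma\ge\Psi(1)\lambda$. Both $\Psi(v)$ and $v\Psi(v)$ are bounded for $v\ge0$, so $\Gamma=\Theta(\lambda)$. Constants in $O(\cdot)$ are absolute, and all $o(1)$ terms are uniform over instances.

### B. Cache State and Service Cost

Following [1], we give each object $i$ a remote copy $i+N$. Let $\mathcal U=\{1,\dots,2N\}$. For $y\in[0,1]^N$, set
$$y_{i+N}=1-y_i,\qquad d(r,i+N)=\big(d(r,i)^p+c_f\big)^{1/p}.$$
The triangle inequality gives
$$|d(r,u)-d(r',u)|\le d(r,r')\qquad(u\in\mathcal U).\tag{2}$$

Let $B(r,s)\subseteq\mathcal N$ and $B^+(r,s)\subseteq\mathcal U$ be the closed balls of radius $s$ around $r$. For a fixed request, the *deficit* at radius $s$ is $F_y(s)=\big(k-y(B^+(r,s))\big)_+$. Define
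$$C(r,y)=\int_0^\infty F_y(s)\,\mathrm d(s^p).\tag{3}$$
An integral state selects one copy of each object, and (3) sums the $k$ smallest costs of these copies. It therefore agrees with (1).

Let $n_s$ count the objects with both copies in $B^+(r,s)$, and let $Q_s$ be the set of objects with only the local copy there. Then
$$y(B^+(r,s))=n_s+y(Q_s).\tag{4}$$
Hence $C(r,\cdot)$ is convex and nonincreasing. Each object belongs to $Q_s$ on a set of radii of $\mathrm d(s^p)$-measure $c_f$, so $C(r,\cdot)$ has a subgradient in $[-c_f,0]^N$ at every point.

### C. Cache Updates

ANCORA divides the $T$ requests into blocks of length $M$, the last of which may be shorter. Let $D_\Phi$ be the Bregman divergence of the negative entropy.

**Algorithm 1: ANCORA.** Start with $y_i=h/N$ for all $i$. For each block:

1. Round $y$ to a state $x$, and serve the block from $x$.
2. Let $g$ be the sum of the subgradients of $C(r_t,\cdot)$ at $y$ over the block.
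3. Replace $y$ by the minimizer of $\eta\,g\cdot y'+D_\Phi(y',y)$ over $y'\in\operatorname{conv}(\mathcal X)$.

### D. Rounding the Fractional State

Concentration alone does not give a cost ratio. Suppose that $2k$ objects coincide with a request, each has mass $1/2$, and all other objects are far away. The fractional cost is zero, while independent rounding pays $\Theta(c_f\sqrt k)$ in expectation. Scaling the masses up is also insufficient, because $k-1$ of the relevant objects may already have mass one.

We choose a small set of *anchors* and preserve exactly the mass of the $k$-neighborhood of each one.

**Algorithm 2: Anchored rounding.** The inputs are $y\in\operatorname{conv}(\mathcal X)$ and an integer $q\ge4$ such that $\theta=\delta-4q^2/k>0$.

1. For a point $v$, let $\rho(v)=\min\{s:y(B(v,s))\ge k/2\}$. Scan the objects in nondecreasing order of $\rho$. Make $o$ an anchor if $B(o,\rho(o))$ is disjoint from the balls of all earlier anchors.
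2. Add $\lceil qh/k\rceil$ anchors drawn independently from the distribution $y/h$.
3. Set $z_i=\min\{1,(1+\theta)y_i\}$. For each anchor $a$, let $R_a=\min\{s:z(B^+(a,s))\ge k\}$.
4. Move from $z$ to $z'$ by the random walk of Lemma 1. The walk preserves $z(\mathcal N)$. For each anchor $a$, it also preserves the masses of the open and closed balls of radius $R_a$ around $a$ in $\mathcal U$.
5. Output $x_i=\lceil z'_i\rceil$ for $i\in\mathcal N$.

**Theorem IV.1.** *Let $128/k\le\delta\le1$. Algorithm 2 always stores at most $(1+\delta)h$ objects. For every request $r$,*
$$\mathbb E\,C(r,x)\le(1+\varepsilon)\,C(r,y),$$
*where $\varepsilon$ is as follows.*

- *With $q=4$, $\varepsilon=O(\lambda/k)$ for $p=1$, and $\varepsilon=O(1/\sqrt k)$ for $p=2$.*
- *If $p=1$, $\delta\to0$, and $\delta k\to\infty$, then $q=\lfloor\min\{\delta k,\lambda\}^{1/4}\rfloor$ gives $\varepsilon=(2+o(1))\Gamma/k$.*

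*Proof (sketch).* Take $p=1$, and suppose that an anchor lies at distance $\Delta$ from $r$. Outside a window of radii of length $2\Delta$, the deficit is either affine along the walk or identically zero. Rounding loses nothing at those radii. Inside the window, it loses at most about $\Gamma$ per radius. The anchors make the effective value of $\Delta$ at most about $C(r,y)/k$ on average. The full proof is in Supplementary material, Secs. I–III. ∎

### E. Time Complexity

The walk takes $O(N^2)$ steps in expectation, each computable in polynomial time. It runs once per block. The policy inserts at most $2h\lceil T/M\rceil$ objects in total.

### F. Theoretical Guarantees

The *$\alpha$-regret* of a policy is
$$\sup_{r_1,\dots,r_T}\Big\{\mathbb E\sum_{t=1}^T C(r_t,x_t)-\alpha\min_{x_*\in\mathcal X}\sum_{t=1}^T C(r_t,x_*)\Big\}.$$
Put $E_T=c_fh\sqrt{2MT\ln(N/h)}$.

**Theorem IV.2.** *Let $\eta=c_f^{-1}\sqrt{2\ln(N/h)/(MT)}$.*

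*(a) With $\varepsilon$ as in Theorem IV.1, ANCORA has $(1+\varepsilon)$-regret at most $(1+\varepsilon)E_T$.*

*(b) For every $k$, there is a polynomial-time variant that stores exactly $h$ objects and satisfies, for every $x_*\in\mathcal X$,*
$$\mathbb E\sum_t C(r_t,x_t)\le\mathrm{Fetch}(x_*)+(61^p+1)\,\mathrm{Dissim}(x_*)+E_T.$$
*Here $\mathrm{Fetch}(x_*)$ and $\mathrm{Dissim}(x_*)$ are the two parts of the total cost of $x_*$.*

With $M=1$, the additive term grows as $\sqrt T$. With $M=\lceil T^{1/3}\rceil$, both this term and the number of insertions grow as $T^{2/3}$. The same ratios therefore hold when cache updates are charged.

Let $\alpha_p(k,\delta)$ be the infimum of the values $\alpha$ for which some policy has the following properties on all instances:

- it stores at most $(1+\delta)h$ objects;
- it runs in expected polynomial time;
- its $\alpha$-regret is at most $c_f\operatorname{poly}(N)\,T^{1-\zeta}$ for some fixed $\zeta>0$.

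**Theorem IV.3.** *Assume $\mathsf{NP}\ne\mathsf{RP}$. There is an absolute constant $c>0$ such that, for all $k\ge1$ and $0\le\delta\le1$:*

*(a) $\displaystyle\alpha_1(k,\delta)\ge1+\frac2k\max_{j\in\{1,\dots,k\}}\mathbb E\big(j-\mathrm{Poisson}((1+\delta)j)\big)_+$.*

*(b) $\alpha_2(k,\delta)\ge1+c/\sqrt k$.*

*(c) If $\delta\le c/k$, then $\alpha_p(k,\delta)\ge1+c$ for $p\in\{1,2\}$.*

*The bounds for $p=2$ already hold in Euclidean space.*

For $k=1$ and $\delta=0$, part (a) is the median threshold $1+2/e$. Our main result is that, for large $k$, this lower bound is attained.

**Theorem IV.4.** *Assume $\mathsf{NP}\ne\mathsf{RP}$. All entries of Table I hold. Moreover, if $\delta\to0$ and $\delta k\to\infty$, then*
$$\alpha_1(k,\delta)=1+(2+o(1))\,\frac{\Gamma}{k}.$$
*In particular,*
$$\alpha_1(k,\delta)-1\sim\begin{cases}\sqrt{2/(\pi k)}&\text{if }\delta\sqrt k\to0,\\[2pt] c_*/(\delta k)&\text{if }\delta\sqrt k\to\infty,\end{cases}\qquad c_*=2\max_{v\ge0}v\Psi(v)=0.202\ldots$$

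The proofs of these three theorems are in Supplementary material, Secs. IV–VII.

**Corollary IV.5 (offline solution).** *The ratios of Theorem IV.1 are achievable in expectation for static placement, with no additive term. Metric fault-tolerant facility location with equal opening costs and uniform requirement $k\ge128$ has a randomized $(1+O(1/\sqrt k))$-approximation.*

*Proof.* Solve the linear relaxation and apply Algorithm 2. For facility location, let $h$ be the total fractional opening, take $c_f$ larger than every distance, and set $\delta=128/k$. The proof of Theorem IV.1 does not require $h$ to be an integer. ∎

## V. Conclusion

A cache that returns many neighbors can come close to the minimum total cost. A constant number of spare slots for every $k$ stored objects is sufficient, and is necessary unless $\mathsf{NP}=\mathsf{RP}$.

The sharp results are asymptotic in $k$. We have not optimized the other constants or evaluated the policy on traces, and its running time is polynomial in the whole catalog. An implementation that uses only approximate index queries remains open. So do the precise transition at $\delta=\Theta(1/k)$ and the leading constant for the squared Euclidean distance.

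## References

[1] T. Si Salem, G. Neglia, and D. Carra, "Ascent similarity caching with approximate indexes," arXiv:2107.00957.

[2] F. Falchi, C. Lucchese, S. Orlando, R. Perego, and F. Rabitti, "A metric cache for similarity search," *LSDS-IR*, 2008.

[3] S. Pandey et al., "Nearest-neighbor caching for content-match applications," *WWW*, 2009.

[4] F. Chierichetti, R. Kumar, and S. Vassilvitskii, "Similarity caching," *PODS*, 2009.

[5] G. Neglia, M. Garetto, and E. Leonardi, "Similarity caching: Theory and algorithms," *IEEE/ACM Trans. Networking*, 2022.

[6] T. Si Salem, G. Özcan, I. Nikolaou, E. Terzi, and S. Ioannidis, "Online submodular maximization via online convex optimization," *AAAI*, 2024.

[7] C. Swamy and D. Shmoys, "Fault-tolerant facility location," *ACM Trans. Algorithms*, 2008.

[8] K. Jain, M. Mahdian, and A. Saberi, "A new greedy approach for facility location problems," *STOC*, 2002.

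[9] OpenAI, "The approximation threshold for metric k-median," preprint, September 2026.

[10] A. Hebbar, R. Ge, A. Kumar, and D. Panigrahi, "Learning-augmented algorithms for k-median via online learning," arXiv:2603.18157.

[11] B. Rybicki and J. Byrka, "Improved approximation algorithm for fault-tolerant facility placement," arXiv:1311.6615.

[12] S. Barman, O. Fawzi, S. Ghoshal, and E. Gürpınar, "Tight approximation bounds for maximum multi-coverage," *IPCO*, 2020.

[13] S. Barman, O. Fawzi, and P. Fermé, "Tight approximation guarantees for concave coverage problems," *STACS*, 2021.

[14] U. Feige, "A threshold of ln n for approximating set cover," *J. ACM*, 1998.

[15] S. Dudycz, P. Manurangsi, J. Marcinkowski, and K. Sornat, "Tight approximation for proportional approval voting," *IJCAI*, 2020.

[16] N. Bansal, "On a generalization of iterated and randomized rounding," *STOC*, 2019.

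[17] M. Cohen, Y. T. Lee, C. Musco, C. Musco, R. Peng, and A. Sidford, "Uniform sampling for matrix approximation," *ITCS*, 2015.

[18] M. Charikar, S. Guha, É. Tardos, and D. Shmoys, "A constant-factor approximation algorithm for the k-median problem," *STOC*, 1999.

[19] R. Gandhi, S. Khuller, S. Parthasarathy, and A. Srinivasan, "Dependent rounding and its applications to approximation algorithms," *J. ACM*, 2006.

[20] D. Harris, S. Li, T. Pensyl, A. Srinivasan, and K. Trinh, "Approximation algorithms for stochastic clustering," *JMLR*, 2019.

[21] J. Edmonds, "Minimum partition of a matroid into independent subsets," *J. Res. Nat. Bur. Standards B*, 1965.

[22] F. Orabona, "A modern introduction to online learning," arXiv:1912.13213.

[23] R. Raz, "A parallel repetition theorem," *SIAM J. Comput.*, 1998.

---

# Supplementary Material

## I. The Constrained Random Walk

**Lemma 1.** *Let $z\in[0,1]^N$, let $W$ be a 0/1 matrix with $m$ rows, and let $q\ge4$ be an integer. Put $\beta=q/(q-2)\le2$. In expected polynomial time, one can draw $z'\in[0,1]^N$ with the following properties.*

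*(i) $Wz'=Wz$, $\mathbb Ez'=z$, and $z'$ has at most $qm$ fractional coordinates.*

*(ii) $\operatorname{Var}(w\cdot z')\le\beta\sum_i w_i^2z_i(1-z_i)$ for every $w\in\mathbb R^N$.*

*(iii) For $w\in[0,1]^N$, $\mu=w\cdot z$, $j\in\mathbb R$, and $b\ge1$,*
$$\mathbb E(j-w\cdot z')_+\le\mathbb E\big(j+b-\mu-\sqrt{\beta\mu}\,Z\big)_++O(\mu/b^2).$$

*Proof.* We take steps while more than $qm$ coordinates are fractional. Integral coordinates never move.

**Directions.** Edmonds' theorem [21] states that a family of vectors splits into $q$ linearly independent sets exactly when every subfamily $J$ has $|J|\le q\operatorname{rank}(J)$. This can be tested in polynomial time.

The columns of $W$ at the fractional coordinates do not split. Take an inclusion-minimal subfamily $J$ that does not split, and let $\varrho$ be its rank. Minimality gives $|J|>q\varrho$. After one column is deleted, at least $q\varrho$ columns remain, and they split. Thus $J$ contains $q$ disjoint bases of its span.

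Let $W_0$ consist of $\varrho$ independent rows of $W$ restricted to $J$. For a positive diagonal matrix $D$, let $P$ be the orthogonal projector onto the row space of $W_0D$. If $\varrho=0$, then $P=0$. Start with $D=I$. While some $P_{ii}>2/q$, halve $D_{ii}$ and recompute $P$.

By the matrix determinant lemma, each halving multiplies $\det(W_0D^2W_0^\top)$ by $1-3P_{ii}/4\le e^{-3/(2q)}$. After $n$ halvings, one of the $q$ bases has received at most $n/q$ of them. The Cauchy–Binet formula and integrality of $W_0$ then bound the determinant below by $4^{-n/q}$. Initially it is at most $N^\varrho$. Since $3/2>\ln4$, there are $O(q\varrho\log N)=O(N\log N)$ halvings.

Let $v_\ell$, for $\ell\in J$, be the columns of $D(I-P)$, padded with zeros. They are nonzero and satisfy $Wv_\ell=0$. On the coordinates in $J$,
$$U:=\sum_\ell v_\ell v_\ell^\top=D(I-P)D\preceq D^2\preceq\beta\operatorname{diag}(U).$$

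**Steps.** Let $a_\ell^+$ and $a_\ell^-$ be the largest numbers for which the steps $a_\ell^+v_\ell$ and $-a_\ell^-v_\ell$ stay in the cube and have $\ell_1$ norm at most one. Choose $\ell$ with probability proportional to $1/(a_\ell^+a_\ell^-)$. Then choose between its two steps so that the mean is zero. The resulting step $\xi$ has covariance proportional to $U$. Conditionally on the past, for every $w$,
$$\mathbb E(w\cdot\xi)^2\le\beta\sigma,\qquad\text{where }\sigma=\sum_i w_i^2\,\mathbb E\xi_i^2.\tag{5}$$

Given $\ell$, the shorter step has probability at least $1/2$. Either that step makes a coordinate integral, or both steps have $\ell_1$ norm one. In the second case, the squared Euclidean norm of the position grows by at least $1/N$ in expectation. The expected number of steps is therefore at most $2N+N^2$. The walk is a bounded martingale, which proves (i).

**Variance.** Let $\tilde z$ be the current position. A step decreases $\sum_i w_i^2\tilde z_i(1-\tilde z_i)$ by $\sigma$ in expectation. Hence
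$$\mathbb E\sum_{\text{steps}}\sigma\le\sum_i w_i^2z_i(1-z_i).\tag{6}$$
Martingale increments are orthogonal, so (5) and (6) give (ii).

**Gaussian comparison.** Let $Y$ have a fixed smooth density supported on $[0,1]$, and put $\varphi(u)=\mathbb E(j+bY-u)_+$. This function is convex and satisfies
$$(j-u)_+\le\varphi(u)\le(j+b-u)_+.$$
Its third and fourth derivatives are $O(b^{-2})$. For $v\ge0$, define $H(u,v)=\mathbb E\varphi(u+\sqrt v Z)$. Then $H_v=H_{uu}/2\ge0$.

Track $u=w\cdot\tilde z$ and $v=\beta\sum_i w_i^2\tilde z_i(1-\tilde z_i)$. Their increments in one step are
$$\dot u=w\cdot\xi,\qquad \dot v=\beta\sum_i w_i^2(1-2\tilde z_i)\xi_i-\beta\sum_i w_i^2\xi_i^2.$$
We have $|\dot u|\le1$, $\mathbb E\dot u=0$, $\mathbb E\dot u^2\le\beta\sigma$, and $\mathbb E\dot v=-\beta\sigma$. Also $\mathbb E\dot v^2=O(\sigma)$: apply (5) to the first sum, and note that the second sum lies in $[0,1]$.

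By Taylor's formula, the increment of $H$ is at most
$$H_u\dot u+\tfrac12H_{uu}(\dot u^2+\dot v)+O(b^{-2})(\dot u^2+\dot v^2).$$
Its conditional expectation is at most $O(\sigma/b^2)$. By (6), the total expected increase is at most $O(\mu/b^2)$. Initially $H\le H(\mu,\beta\mu)$, and at the end $H\ge\varphi(w\cdot z')$. This proves (iii). ∎

Property (ii) also gives, for weights $w\in[0,1]^{\mathcal U}$ on the augmented catalog,
$$\operatorname{Var}(w\cdot z')\le\beta\sum_{i\in\mathcal N}(w_i-w_{i+N})^2z_i(1-z_i)\le\beta\,w\cdot z.\tag{7}$$

## II. Supporting Lemmas for Proof of Theorem IV.1

By (4) and its analogue for open balls, the quantities preserved in Algorithm 2 correspond to 0/1 rows. Lemma 1 therefore applies.

Fix a request $r$. Let $a$ be its nearest anchor, and put $\Delta=d(r,a)$ and $R=R_a$. Define the loss at radius $s$ by
$$\ell(s)=\mathbb E[F_{z'}(s)\mid\text{anchors}]-F_y(s).$$
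Since $z\ge y$ on $\mathcal N$, we have $F_z\le F_y$.

### A. Radii at Which Loss Occurs

**Lemma 2.** *If $\ell(s)>0$, then $R-\Delta\le s<R+\Delta$. Moreover, the set of such $s$ has $\mathrm d(s^p)$-measure at most $c_f$.*

*Proof.* There are two situations in which $\ell(s)\le0$. If $z'(B^+(r,s))\le k$ surely, the deficit is affine in $z'$ and has mean $F_z(s)$. If $z'(B^+(r,s))\ge k$ surely, the deficit is zero.

For $s<R-\Delta$, (2) places $B^+(r,s)$ inside the anchor's open ball, whose preserved mass is below $k$. For $s\ge R+\Delta$, the ball $B^+(r,s)$ contains the anchor's closed ball, whose preserved mass is at least $k$. This proves the first claim.

Let $d_k$ be the distance from $r$ to its $k$-th nearest catalog object. For $s<d_k$, fewer than $k$ objects have a copy in $B^+(r,s)$. For $s^p\ge d_k^p+c_f$, at least $k$ objects have both copies there. The two copies of an object have total mass one, so the second claim follows. ∎

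### B. Loss at a Single Radius

**Lemma 3.** *For every $s$, $\ell(s)\le\min\{\sqrt k,1/\theta\}$. If $\delta\to0$, $\delta k\to\infty$, and $q=\lfloor\min\{\delta k,\lambda\}^{1/4}\rfloor$, then $\ell(s)\le(1+o(1))\Gamma$.*

*Proof.* Let $Q=\{i\in Q_s:z_i<1\}$. On $Q$ we have $z_i=(1+\theta)y_i$. On $Q_s\setminus Q$ we have $z'_i=1\ge y_i$.

Let $w$ be the indicator of $Q$, multiplied by $k/y(Q)$ if $y(Q)>k$. Put $j=w\cdot y\le k$. Then
$$F_{z'}(s)\le F_y(s)+(j-w\cdot z')_+.\tag{8}$$
If $y(Q)\le k$, this follows from (4) and subadditivity of the positive part. Otherwise $j=k$, and $F_{z'}(s)\le(k-w\cdot z')_+$.

The case $j=0$ is immediate, so let $j>0$. The variable $w\cdot z'$ has mean $\mu=(1+\theta)j$ and variance at most $\beta\mu\le4j$. Its expected shortfall below its mean is at most half its standard deviation, so $\ell(s)\le\sqrt k$. Next apply $(v-g)_+\le v^2/(4g)$ with $v=\mu-w\cdot z'$ and $g=\theta j$. This gives $\ell(s)\le1/\theta$.

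In the asymptotic regime,
$$q\to\infty,\qquad q^2=o(\lambda),\qquad\theta/\delta\to1,\qquad\kappa:=\sqrt{\beta(1+\theta)}\to1.$$
If $\mu<q^2$, then (8) gives $\ell(s)\le j=o(\lambda)$. Otherwise, apply Lemma 1(iii) with $b=\sqrt\mu/q$, and write $u=\sqrt j$. Since $\Psi'(v)=-\mathbb P(Z>v)$,
$$\begin{aligned}\ell(s)&\le\kappa u\,\Psi(\theta u/\kappa-1/q)+O(q^2)\\&\le\kappa u\,\Psi(\theta u/\kappa)+\frac{\kappa u}{q}\,\mathbb P(Z>\theta u/\kappa-1)+O(q^2).\end{aligned}$$
Substituting $u'=\theta u/(\kappa\delta)\le\sqrt k$ bounds the first term by $(\kappa^2\delta/\theta)\Gamma$. The second term is $O(\min\{\sqrt k,1/\theta\}/q)=o(\lambda)$. The claim follows because $\Gamma=\Theta(\lambda)$. ∎

### C. Distance to the Anchors

**Lemma 4.** *With $\rho=\rho(r)$, we always have $\Delta\le5\rho$ and $C(r,y)\ge\frac k2\min\{\rho^p,c_f\}$. For $p=1$,*
$$\mathbb E\min\{\Delta,c_f\}\le(1+10e^{-q})\,C(r,y)/k.$$

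*Proof.* Choose $o\in B(r,\rho)$. Then $\rho(o)\le2\rho$. The scan provides an anchor whose ball meets that of $o$ and has no larger radius. This anchor is within $2\rho(o)$ of $o$, so $\Delta\le5\rho$.

For $s^p<c_f$, the ball $B^+(r,s)$ contains no remote copy, so $F_y(s)=(k-y(B(r,s)))_+$. This exceeds $k/2$ when also $s<\rho$. Integration gives the lower bound on $C(r,y)$.

Now let $p=1$ and $s<c_f$. The sampled anchors give
$$\mathbb P(\Delta>s)\le e^{-q\,y(B(r,s))/k}\le F_y(s)/k+e^{-q},$$
where we used $e^{-qv}\le(1-v)_++e^{-q}$ for $v\ge0$. The probability is zero for $s\ge5\rho$. Integrating up to $\min\{5\rho,c_f\}\le10\,C(r,y)/k$ completes the proof. ∎

## III. Proof of Theorem IV.1

**Capacity.** The scan selects at most $2h/k$ anchors, because their balls are disjoint and have mass at least $k/2$. Since $h\ge k$, there are at most $(q+3)h/k$ anchors in total. The number of preserved quantities is thus
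$$m\le(2q+7)h/k\le4qh/k.$$
By Lemma 1(i), $x(\mathcal N)\le(1+\theta)h+qm\le(1+\delta)h$.

For the cost, write $C=C(r,y)$. Rounding up cannot increase (3), so
$$\mathbb E[C(r,x)\mid\text{anchors}]-C\le\int_0^\infty\ell(s)\,\mathrm d(s^p).\tag{9}$$

**Metric cost.** Let $\Lambda$ be either bound of Lemma 3. By Lemma 2, the right side of (9) is at most $\Lambda\min\{2\Delta,c_f\}$. Lemma 4 then gives
$$\varepsilon\le2(1+10e^{-q})\Lambda/k.$$
For $q=4$, we have $\theta\ge\delta/2$, so we may take $\Lambda=2\lambda$. In the asymptotic regime, $q\to\infty$ and $\Lambda=(1+o(1))\Gamma$. Both claims for $p=1$ follow.

**Squared metric cost.** If $\rho(r)^2\ge c_f$, Lemmas 2–4 bound (9) by $c_f\sqrt k\le2C/\sqrt k$. Otherwise, Lemma 4 gives $\Delta^2\le50C/k$, which we assume from now on.

Put $s_*=(R-\Delta)_+$. Fix $s\in[s_*,s_*+2\Delta)$ and write $B=B^+(r,s)$. Choose a convex combination $w$ of the indicators of the anchor's open and closed balls such that $w\cdot z=k$. Then $w\cdot z'=k$ as well.

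Let $w^{\rm out}$ be the restriction of $w$ to $\mathcal U\setminus B$, and let $w^{\rm in}$ be the restriction of $1-w$ to $B$. Then
$$k-z'(B)=w^{\rm out}\cdot z'-w^{\rm in}\cdot z'.$$
Put $j=w^{\rm out}\cdot z\le k$. If $w^{\rm in}\cdot z>j$, scale $w^{\rm in}$ down until equality holds. This can only increase the right side. In either case, the right side now has mean $F_z(s)$. By (7), its standard deviation is at most $2\sqrt{2j}$. Therefore $\ell(s)\le\sqrt{2j}$.

For $s'<s_*$, the ball $B^+(r,s')$ lies inside $B$, and $w=1$ on it. Its $z$-mass is thus at most $k-j$. It follows that $C\ge C(r,z)\ge js_*^2$, and so
$$(s_*+\Delta)\,\ell(s)\le\sqrt2\,\big(\sqrt C+\Delta\sqrt k\big).$$
The window $[s_*,s_*+2\Delta)$ has $\mathrm d(s^2)$-measure $4\Delta(s_*+\Delta)$. By Lemma 2, (9) is at most
$$4\sqrt2\,\big(\Delta\sqrt C+\Delta^2\sqrt k\big)=O(C/\sqrt k).\qquad∎$$

## IV. Proof of Theorem IV.2

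**Fractional guarantee.** We use the standard mirror descent bound [22]. If the mirror map is $(1/h)$-strongly convex in $\ell_1$ on the feasible set, the regret against $x_*$ is at most
$$\frac{D_\Phi(x_*,y_1)}{\eta}+\frac{\eta h}{2}\sum\|g\|_\infty^2.$$
Negative entropy has this property on $\operatorname{conv}(\mathcal X)$, and $D_\Phi(x_*,y_1)=h\ln(N/h)$. The sum over blocks is at most $c_f^2MT$. The fractional regret is therefore at most $E_T$.

**Part (a).** The fractional states do not depend on the rounding. Apply Theorem IV.1 to each request and sum.

**Part (b).** We use a different rounding.

**Lemma 5.** *Given $y\in\operatorname{conv}(\mathcal X)$, one can draw $x\in\mathcal X$ in polynomial time such that, for all $r$ and $s\ge0$,*
$$\mathbb E\big(k-x(B(r,61s))\big)_+\le\big(k-y(B(r,s))\big)_+.$$

*Proof.* Choose $s_0>0$ below every positive distance between objects, and put $s_n=5^ns_0$. At stage $n$, scan the balls $B(o,s_n)$, for $o\in\mathcal N$, in nonincreasing order of current mass. Keep each ball that is disjoint from those already kept.

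Inside each kept ball, apply pairwise exchanges until at most one coordinate is fractional. An exchange moves mass between two fractional coordinates, with mean zero, until one of them is integral. Once $s_n$ exceeds the diameter of the catalog, the vector is integral and no longer changes. The number of stages is polynomial in the input length.

Stage $n$ transports mass by at most $2s_n$. All stages before $n$ together transport it by at most $s_n/2$.

The claim is trivial if $B(r,s)$ is empty. Otherwise choose $o\in B(r,s)$, so that $B(r,s)\subseteq B(o,2s)$. Let $n$ be least with $s_n\ge4s$. At the start of stage $n$, the ball $B(o,s_n)$ has mass at least $y(B(r,s))$. Some kept ball $B'$ meets it and has mass $\mu\ge y(B(r,s))$.

If $n>0$, then $s_n<20s$ and $B'\subseteq B(o,3s_n)\subseteq B(r,61s)$. If $n=0$, then $B'$ consists of the objects that coincide with $o$, and the last inclusion still holds.

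Later stages preserve means and never change integral coordinates. Thus $x(B')$ is $\lfloor\mu\rfloor$ or $\lceil\mu\rceil$, with conditional mean $\mu$. The function $(k-\cdot)_+$ is nonincreasing and affine between consecutive integers, which proves the lemma. ∎

Run Algorithm 1 with this rounding and with the convex losses
$$\widehat C(r,y)=\int_0^{c_f^{1/p}}\big(k-y(B(r,s/61))\big)_+\,\mathrm d(s^p).$$
These also have subgradients in $[-c_f,0]^N$, so their fractional regret is at most $E_T$.

Let $C_0(r)$ be the total dissimilarity of the $k$ catalog objects nearest to $r$. In (3), the radii with $s^p\ge c_f$ contribute at most the integral of $(k-n_s)_+$ over that range, which equals $C_0(r)$. Lemma 5 handles the smaller radii. Hence
$$\mathbb E\,C(r,x)\le\widehat C(r,y)+C_0(r).$$

Consider the answer given by $x_*$. Each fetched object accounts for at most $c_f$ in $\widehat C(r,x_*)$, and each local object $i$ for at most $61^pd(r,i)^p$. Also, $C_0(r)$ is at most the dissimilarity of this answer. Summing over requests proves (b). ∎

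## V. Supporting Lemma for Proof of Theorem IV.3

A Label Cover instance consists of a biregular bipartite graph on $(V,V')$ and a map $\pi_{vv'}:\Sigma\to\Sigma'$ for each edge. An edge is satisfied if its map sends the label of $v$ to the label of $v'$.

We use the following consequence of [14], [23]. For every $\epsilon>0$ and every $L$, it is NP-hard to distinguish fully satisfiable instances from those in which at most a fraction $\epsilon$ of the edges can be satisfied. Degrees and alphabet sizes are constants depending on $\epsilon$ and $L$, and the degree on $V'$ is at least $L$.

**Lemma 6.** *Fix an integer $j\ge1$ and reals $\nu\ge1$ and $\zeta>0$. There is an integer $K$ for which the following problem is NP-hard. The input is an integer $n$ and a set system on a ground set $\mathcal R$, with $|\mathcal R|\le Kn$ and each element in at most $K$ sets. One must distinguish two cases.*

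- *Yes: some $n$ sets cover every element exactly $j$ times.*
- *No: for every choice of at most $\nu n$ sets, the number $X$ of them that contain a uniformly random element satisfies*
$$\mathbb E(j-X)_+\ge\mathbb E(j-\mathrm{Poisson}(\nu j))_+-\zeta.$$

*One may assume that $n$ exceeds any given constant.*

*Proof.* Take a Label Cover instance, with $L\ge j$ and $\epsilon$ chosen below, and put $n=|V|$. Taking disjoint copies makes $n$ large.

A *star* is a vertex $v'\in V'$ together with an ordered list $v_1,\dots,v_L$ of distinct neighbors. An element of $\mathcal R$ is a star together with a map $\omega$ from $\Sigma'$ to the $j$-subsets of $\{1,\dots,L\}$. There is one set for each $(v,a)\in V\times\Sigma$. It contains an element when, for some $i$,
$$v=v_i\quad\text{and}\quad i\in\omega(\pi_{vv'}(a)).$$
The size bounds follow because degrees and alphabets are constant. A satisfying labeling gives the same projection at all $L$ positions of a star. It therefore covers every element exactly $j$ times.

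In the No case, a choice of at most $\nu n$ sets assigns a list of labels to each $v\in V$. Let $m$ be the total list length in a star. By regularity, its average over stars is at most $\nu L$. Call a star *bad* if labels at two different positions have the same projection.

Under any single labeling of $V$, two given positions of a random star have equal projections with probability at most $\epsilon$. Otherwise, giving each $v'$ its most frequent projection would satisfy more than a fraction $\epsilon$ of the edges.

Now choose a label independently and uniformly from each nonempty list. A bad star with $m\le m_0$ has two equal projections with probability at least $m_0^{-2}$. Together with Markov's inequality, this bounds the fraction of bad stars by
$$\nu L/m_0+m_0^2L^2\epsilon.\tag{10}$$

For a star that is not bad and a uniform $\omega$, we have $X=\sum_{b\in\Sigma'}m_b\xi_b$. Here $m_b$ counts the listed labels with projection $b$, and the $\xi_b$ are independent Bernoulli variables of mean $j/L$. Each $m_b\xi_b$ dominates $\mathrm{Bin}(m_b,j/L)$ in convex order, because it has the same mean and takes only the extreme values $0$ and $m_b$. Hence, for this star,
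$$\mathbb E(j-X)_+\ge g(m):=\mathbb E\big(j-\mathrm{Bin}(m,j/L)\big)_+.$$

The differences $g(m)-g(m+1)=(j/L)\,\mathbb P(\mathrm{Bin}(m,j/L)<j)$ are nonnegative and nonincreasing. Thus $g$ is convex and nonincreasing, and it is at most $j$. By Jensen's inequality, the average deficit over all elements is at least $g(\lceil\nu L\rceil)$ minus $j$ times (10).

As $L\to\infty$, the value $g(\lceil\nu L\rceil)$ tends to the Poisson expression. Choose $L$ large, then $m_0$ large, and then $\epsilon$ small. ∎

## VI. Proof of Theorem IV.3

In each construction below, the requests are the elements of $\mathcal R$, and the catalog contains one object for each set. Let $\bar C(x)$ be the average cost over $\mathcal R$. We exhibit computable values $C_{\rm yes}<C_{\rm no}$ with two properties:

- In the Yes case, some state of size $h$ has $\bar C\le C_{\rm yes}$.
- In the No case, every state of size at most $(1+\delta)h$ has $\bar C\ge C_{\rm no}$.

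This rules out any $\alpha$ that is smaller than $C_{\rm no}/C_{\rm yes}$ by a constant. Indeed, run the policy on polynomially many independent uniform requests, and accept if some $\bar C(x_t)<C_{\rm no}$. We never accept in the No case.

In the Yes case, $x_t$ is independent of $r_t$. The expected time average of $\bar C(x_t)$ is therefore at most $\alpha C_{\rm yes}$ plus the regret per request, which can be made arbitrarily small. Markov's inequality gives a constant acceptance probability. Truncating the running time then yields $\mathsf{NP}=\mathsf{RP}$.

**Part (a).** Apply Lemma 6 with $j\le k$ and $\nu>1+\delta$. Add $k-j$ *common* objects, and set $h=n+k-j$ and $c_f=2$. For large $n$, we have $(1+\delta)h\le\nu n$.

A request is at distance $1$ from the common objects and from the sets that contain it. It is at distance $3$ from all other objects. Any two requests, and any two objects, are at distance $2$. This is a metric.

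In the Yes case, every request can be served at cost $k$. In any state, at most $k-j+X$ objects can be served at cost $1$, and all others cost at least $3$. The request therefore costs at least $k+2(j-X)_+$. Let $\zeta\to0$ and $\nu\to1+\delta$.

For the remaining parts, apply Lemma 6 with $j=1$, $\nu=3$, and $\zeta=e^{-3}-\gamma$, where $\gamma=1/25$. Then $K$ is an absolute constant. In the No case, any $3n$ sets leave a fraction at least $\gamma$ of the elements uncovered.

**Part (b).** Put $\tau=1/\lceil\sqrt k\rceil$. Use one Euclidean coordinate for each set $S$, with unit vector $\mathbf e_S$. Place the object of $S$ at $2\mathbf e_S$, and place $k-1$ common objects at the origin. Place request $r$ at $\tau\sum_{S\ni r}\mathbf e_S$, so that $\|r\|^2\le K/k$. Set $c_f=4$ and $h=n+k-1$. For large $n$, we have $(1+\delta)h\le3n$.

A common object has dissimilarity $\|r\|^2$. The object of $S$ has dissimilarity $\|r\|^2+4-4\tau\mathbf 1_{\{r\in S\}}$. Thus we may take $C_{\rm yes}$ to be the average of $k\|r\|^2+4-4\tau$, which is at most $K+4$.

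Every answer contains a set object. No request can pay less than in the Yes case, and an uncovered request pays at least $4\tau$ more. The ratio is at least $1+4\tau\gamma/(K+4)$.

**Part (c).** Place the object of $S$ at $\mathbf e_S$. Represent request $r$ by a 0/1 vector with a one for each set that contains it. Add ones in coordinates private to $r$ until its weight is $2K+1$. Place $k-1$ *private* objects at this same point. Set
$$h=(k-1)|\mathcal R|+n\le Kkn,\qquad c_f=2K+2.$$

Both the $\ell_1$ cost and the squared Euclidean cost equal the Hamming distance. A request has dissimilarity $0$ to its private objects, $2K$ to the sets that contain it, and at least $2K+2$ to everything else. Hence $C_{\rm yes}=2K$.

Consider the No case with $\delta\le1/(Kk)$. Suppose that $m_r$ private objects of $r$ are missing from the cache. Then $r$ pays at least $2K(1+m_r)$, and at least $2$ more if no cached set contains it.

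If $\sum_r m_r>n$, the average cost is at least $2K+2Kn/|\mathcal R|\ge2K+2$. Otherwise, the cache holds at most $n+\delta h+\sum_r m_r\le3n$ set objects, and the average cost is at least $2K+2\gamma$. The ratio is at least $1+\gamma/K$. ∎

## VII. Proof of Theorem IV.4

All upper bounds follow from Theorem IV.2. The lower bounds for $p=2$ and for $\delta\le c/k$ are parts (b) and (c) of Theorem IV.3. It remains to evaluate part (a).

**Order of magnitude.** Take $j=\lfloor\lambda^2\rfloor$. Then $1\le j\le k$ and $\delta j\le\sqrt j$. The quantity
$$\mathbb E\big(j-\mathrm{Poisson}(j+\sqrt j)\big)_+\big/\sqrt j$$
is positive for every $j$, and tends to $\Psi(1)$ by the central limit theorem. It is therefore bounded below by a positive constant. Hence $\alpha_1-1=\Omega(\lambda/k)$, which completes Table I.

**Leading constant.** Let $\delta\to0$ and $\delta k\to\infty$, and let $u$ attain the maximum that defines $\Gamma$. Then $u\ge\Gamma/\Psi(0)\to\infty$.

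The product $\delta u$ stays bounded. This is immediate when $\delta\sqrt k\le1$. Otherwise it follows from $\delta u\,\Psi(\delta u)=\delta\Gamma\ge\Psi(1)$, because $v\Psi(v)\to0$ as $v\to\infty$.

Take $j=\lfloor u^2\rfloor\le k$. The central limit theorem, with uniform integrability from bounded second moments, gives
$$\mathbb E\big(j-\mathrm{Poisson}((1+\delta)j)\big)_+=(1+o(1))\,u\Psi(\delta u)=(1+o(1))\Gamma.$$
This matches the upper bound.

Finally, if $\delta\sqrt k\to0$, then $\Gamma\sim\Psi(0)\sqrt k=\sqrt{k/(2\pi)}$. If $\delta\sqrt k\to\infty$, then eventually $\Gamma=\delta^{-1}\max_{v\ge0}v\Psi(v)$. ∎
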